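\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsfonts,amsmath,amsthm,hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fq}{\F_q}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cork}{\operatorname{cork}}
\newcommand{\srk}{\operatorname{srk}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\tadd}{\tau^{\mathrm{add}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}{Notation}

\title{Nonlinear MSRD Codes with Two Block Sizes\\ Can Be Polynomially Longer than Linear Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether giving up linearity can increase the block length of a maximum sum-rank distance (MSRD) code. We show that it can, by a power, if two different block sizes are allowed. Our codes have $T$ blocks of size $n\times m$, $K$ blocks of size $1\times1$, and cardinality $q^K$. For every prime power $q$, every $\varepsilon>0$, and every sufficiently large $m$, we find $n$ and $K$ for which such MSRD codes exist with $T\ge q^{(1-\varepsilon)m}$, while every linear, or even additive, one has $T\le q^{(1-1/(60q))m}$. For these parameters we also determine the largest $T$ for unrestricted codes up to a constant factor. It follows that bounds valid for all codes, such as the eigenvalue and linear programming bounds, cannot in general give the correct exponent for the block length of linear MSRD codes.
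\end{abstract}

\section{Introduction}

A \textit{sum-rank-metric code} is a set of tuples of matrices over $\Fq$, where the distance between two tuples is obtained by adding up the rank distances of their components. The codes that meet the Singleton bound of~\cite{BGR} are called \textit{MSRD}. They include MDS codes and maximum rank distance codes. As for MDS codes, a basic problem is to decide how many blocks they can have.

This problem has been approached in two ways. Some results assume linearity and rely on weight distributions or on finite geometry; see~\cite{BGR,AZ}. Others hold for arbitrary codes. In particular, Abiad, Khramova and Ravagnani~\cite{AKR} used the spectrum of the sum-rank-metric graph to rule out possibly nonlinear MSRD codes, mostly in spaces where a few larger blocks are followed by blocks of size $1\times1$. Linear and semidefinite programming bounds were developed later in~\cite{AGKP,AKPZ}.

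It is natural to wonder whether the two approaches are aiming at the same number. \textit{Can an MSRD code exist for parameters that admit no linear one? If so, how much longer can it be?} For one block the answer is no, since linear codes meet the Singleton bound for all parameters~\cite{Del}. Non-additive MSRD codes with several blocks were recently constructed by Bartoli, Grimaldi and Longobardi~\cite{BGL}. This is the closest earlier work, but those codes have the parameters of linearized Reed--Solomon codes. We are not aware of any previous example in which nonlinearity produces new MSRD parameters.

In this paper we answer the first question affirmatively over every finite field, and show that the gap can be polynomial. We consider spaces with $T$ blocks of size $n\times m$ and $K$ blocks of size $1\times1$; the case $T=1$ is the main family of~\cite{AKR}. We fix the cardinality $q^K$ and maximize $T$. For instance, take
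$$q=2,\qquad n=8s+1,\qquad m=15s,\qquad K=15s+4,\qquad s\to\infty.$$
Then the largest $T$ for an MSRD code has order $2^{hm}/\sqrt m$, where $h=0.9967\ldots$ is the binary entropy of $8/15$. Linear MSRD codes have $T=O(2^{17m/18})$. Theorem~\ref{thm:main} gives a gap of this kind for every $q$ and all large $m$, with suitable $n$ and $K$. Its upper bound covers all additive codes, even those whose distance falls short of the MSRD value by a prescribed constant.

The gap comes from a small difference between linear and nonlinear codes in the Hamming metric. Let $k=K-m\ge3$ be fixed, and let $n$ be within a constant of the largest distance that the Plotkin bound allows for $q^k$ words of length $K$. We turn a systematic, nearly equidistant code with these $q^k$ words and distance at least $n+1$ into a very long MSRD code. Conversely, we prove that every sufficiently long MSRD code contains a Hamming-metric code with that cardinality and distance. In the additive case the Griesmer bound applies to the latter. A loss of one unit of Hamming distance can therefore cost an exponential factor in the block length.

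Both of our block sizes are needed in the argument, and the minimum distance grows with $T$. We make no claim about spaces in which all blocks have the same number of columns.

\paragraph{Outline.}
Section~\ref{sec:2} fixes the notation and collects the known bounds that we use. In Section~\ref{sec:3} we construct long MSRD codes and show that their length is optimal up to a constant factor. Section~\ref{sec:4} contains the bound for additive codes, and Section~\ref{sec:5} compares the two results. In Section~\ref{sec:6} we draw the consequences for eigenvalue methods.

\section{MSRD Codes with Two Block Sizes}\label{sec:2}

Throughout, $q=p^e$ is a power of a prime $p$. We write $\wt$ for the Hamming weight, and $S_K(w)=\binom Kw(q-1)^w$ for the number of vectors of weight $w$ in $\Fq^K$.

\begin{definition}
Let $m_1\ge\dots\ge m_t$ and $n_i\le m_i$. The \textbf{sum-rank} of $X\in\bigoplus_{i=1}^t\Fq^{n_i\times m_i}$ is $\srk(X)=\sum_i\rk(X_i)$. A \textbf{code} of \textbf{block length} $t$ is a subset $\mC$ of this space with $|\mC|\ge2$. Its \textbf{minimum distance} $\srk(\mC)$ is the least value of $\srk(X-Y)$ over distinct $X,Y\in\mC$. The code is \textbf{additive} if it is a subgroup, and \textbf{linear} if it is an $\Fq$-subspace.
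\end{definition}

Write $\srk(\mC)-1=n_1+\dots+n_{j-1}+r$ with $0\le r<n_j$. The Singleton bound~\cite[Theorem~III.2]{BGR} states that $\log_q|\mC|\le\sum_{i\ge j}m_in_i-m_jr$, and $\mC$ is \textbf{MSRD} if equality holds.

\begin{notation}
For positive integers $n\le m<K$ and for $T\ge0$ we put
$$V_T=(\Fq^{n\times m})^T\oplus(\Fq^{1\times1})^K,\qquad k=K-m.$$
We write its elements as $X=(X_1,\dots,X_T;x)$. The $X_i$ are the \textbf{large blocks}, and $x\in\Fq^K$ is the \textbf{tail}. A code in $V_T$ of cardinality $q^K$ is MSRD exactly when its minimum distance is at least $Tn+1$. We denote by $\tau_q(n,m,K)$ the largest $T$ for which such a code exists, and by $\tadd_q(n,m,K)$ the largest $T$ for which an additive one exists.
\end{notation}

Deleting a large block preserves the MSRD property, so all smaller values of $T$ occur as well. Both maxima are finite by Proposition~\ref{prop:upper}. The assumption $K>m$ matters here: for $K\le m$, linear MSRD codes exist for all $T$; see~\cite[Section~4]{MP}.

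The \textbf{corank} of $M\in\Fq^{n\times m}$ is $\cork(M)=n-\rk(M)$. For an integer $\Delta\ge0$, the inequality $\srk(\mC)\ge Tn+1-\Delta$ is equivalent to
\begin{equation}\label{eq:cork}
\sum_{i=1}^T\cork(X_i-Y_i)\le\wt(x-y)+\Delta-1\quad\text{for all distinct }X,Y\in\mC.
\end{equation}

\begin{notation}\label{not:asy}
Let $\theta=1-1/q$ and $\delta_k=\theta/(1-q^{-k})$. Thus $\delta_k$ is the relative distance of the simplex code of dimension $k$. In asymptotic statements we fix $q$, $k\ge3$, $\Delta\ge0$, and $c>0$, and let $K\to\infty$ with
$$m=K-k,\qquad |n-\delta_kK|\le c.$$
Implied constants may depend on the fixed quantities.
\end{notation}

\subsection{Known Bounds}

Let $A_q(K,D)$ be the largest cardinality of a code in $\Fq^K$ with Hamming distance at least~$D$. Let $H_q(y)=y\log_q(q-1)-y\log_qy-(1-y)\log_q(1-y)$, and put
$$\gamma_q(y)=\frac1q\Big(\sqrt{(q-1)(1-y)}-\sqrt y\Big)^2,\qquad
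R_q(y)=\begin{cases}H_q(\gamma_q(y))&\text{if }0\le y\le\theta,\\0&\text{if }\theta\le y\le1.\end{cases}$$
The function $R_q$ is continuous and non-increasing.

\begin{theorem}[see {\cite[Chapter 2]{HP}} and \cite{MRRW}]\label{thm:known}
The following hold.
\begin{itemize}
\item \textbf{Plotkin bound:} $A_q(K,D)\le D/(D-\theta K)$ if $D>\theta K$.
\item \textbf{MRRW bound:} $\log_qA_q(K,D)\le KR_q(D/K)+o(K)$, uniformly in $1\le D\le K$.
\item \textbf{Griesmer bound:} a linear code in $\Fq^K$ of dimension $k$ and distance at least $D$ satisfies $K\ge\sum_{i=0}^{k-1}\lceil D/q^i\rceil$.
\end{itemize}
\end{theorem}

The MRRW bound is usually stated for a fixed relative distance. The uniform version follows because $A_q(K,D)$ is monotone in $D$ and $R_q$ is uniformly continuous.

The eigenvalue method gives the following bound on the block length.

\begin{theorem}[see {\cite[Section 6]{AKR}}]\label{thm:AKR}
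If $\Fq^{n\times m}\oplus(\Fq^{1\times1})^{t-1}$ contains an MSRD code of minimum distance $3$, then $t-1\le q^m$ for $n=1$, and
$$t-1\le\frac{q^{2m}-1}{q-1}-\frac{(q^n-1)(q^m-1)}{(q-1)^2}\quad\text{for }2\le n\le m.$$
\end{theorem}

\begin{remark}\label{rem:AKR}
Linear codes attain Theorem~\ref{thm:AKR}, by the usual construction of Hamming codes. For $n\ge2$, take a linear map $\Fq^{n\times m}\to\Fq^{2m}$ whose kernel contains no matrix of rank $1$ or $2$; see~\cite{Del}. For $n=1$, take an embedding $\Fq^m\to\Fq^{m+1}$. Non-proportional matrices of rank one are sent to distinct projective points. Each remaining point can serve as the parity-check column of a $1\times1$ block. So nonlinearity does not increase the block length in that setting.
\end{remark}

\section{Long MSRD Codes}\label{sec:3}

In this section we find the order of $\tau_q(n,m,K)$ whenever a suitable Hamming-metric code exists. A code in $\Fq^K$ of cardinality $q^k$ is \textbf{systematic} if it has the form $\{(a,g(a)):a\in\Fq^k\}$ for an arbitrary map $g:\Fq^k\to\Fq^m$.

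\begin{proposition}\label{prop:lower}
Suppose that the systematic code defined by $g$ has Hamming distance at least $n+1$. Let $\lambda=\min_{a\ne b}S_m(\wt(g(a)-g(b)))$. Then $V_T$ contains an MSRD code of cardinality $q^K$ for $T=\big\lceil\lambda/\binom{q^k}{2}\big\rceil$. If $g$ is linear, this code can be taken linear.
\end{proposition}

\begin{proof}
We first choose monomial transformations $\sigma_1,\dots,\sigma_T$ of $\Fq^m$ with
\begin{equation}\label{eq:greedy}
\sigma_i(g(a)-g(b))\ne\sigma_j(g(a)-g(b))\quad\text{whenever }i\ne j\text{ and }a\ne b.
\end{equation}
A uniformly random monomial transformation sends a given vector to a uniformly random vector of the same weight. If $j\le T-1$ transformations have been chosen, a random new one therefore violates~\eqref{eq:greedy} with probability at most $j\binom{q^k}2/\lambda<1$. So the choice is possible.

Identify $\Fq^m$ with $\F_{q^m}$, and let $\omega_1,\dots,\omega_n\in\F_{q^m}$ be independent over $\Fq$. Let $\varphi(z)$ be the matrix with rows $\omega_1z,\dots,\omega_nz$. The map $\varphi$ is linear, and $\rk\varphi(z)=n$ for $z\ne0$. For $(a,y)\in\Fq^k\times\Fq^m$ define
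$$X(a,y)=\big(\varphi(y-\sigma_1g(a)),\dots,\varphi(y-\sigma_Tg(a));\,(a,y)\big).$$
Let $(a,y)\ne(b,z)$. The $i$-th large block of $X(a,y)-X(b,z)$ has rank $n$ unless $y-z=\sigma_i(g(a)-g(b))$. If this equality holds for no $i$, then the sum-rank is at least $Tn+1$. Otherwise $a\ne b$, and by~\eqref{eq:greedy} it holds for exactly one $i$. The tail then has weight $\wt(a-b)+\wt(g(a)-g(b))\ge n+1$, and the sum-rank is again at least $Tn+1$. Finally, $X(a,y)$ is linear in $(a,y)$ when $g$ is linear.
\end{proof}

Our upper bounds come from a count of pairs, in the spirit of the Total Distance bound of~\cite{BGR}. For $M\in\Fq^{n\times m}$, let $\nu(M)$ be the proportion of nonzero $u\in\Fq^n$ with $uM=0$. Thus
\begin{equation}\label{eq:nu}
\nu(M)=\frac{q^{\cork(M)}-1}{q^n-1}\le q^{-\rk(M)}.
\end{equation}

\begin{lemma}\label{lem:count}
Let $\mC\subseteq V_T$ satisfy $|\mC|=q^K$ and $\srk(\mC)\ge Tn+1-\Delta$.
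\begin{enumerate}
\item For every $i$ we have $\sum_{X,Y\in\mC}\nu(X_i-Y_i)\ge q^{K+k}$.
\item For distinct $X,Y\in\mC$ and every real number $0<b\le n$,
$$\sum_{i\,:\,\cork(X_i-Y_i)\le b}\nu(X_i-Y_i)\le\frac{\wt(x-y)+\Delta-1}{b}\,q^{b-n}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $u\ne0$, the map $X\mapsto uX_i$ takes at most $q^m$ values. By the Cauchy--Schwarz inequality, at least $|\mC|^2/q^m=q^{K+k}$ ordered pairs satisfy $uX_i=uY_i$. Averaging over $u$ gives the first claim.

By convexity, $q^j-1\le(j/b)(q^b-1)$ for $0\le j\le b$. The second claim follows from this, from~\eqref{eq:cork}, and from $(q^b-1)/(q^n-1)\le q^{b-n}$.
\end{proof}

\begin{proposition}\label{prop:upper}
For all $n\le m<K$,
$$(q^k-1)\,\tau_q(n,m,K)\le\sum_{w=1}^nq^{w-n-1}S_K(w)+\frac Kn\sum_{w=n+1}^KS_K(w).$$
\end{proposition}

\begin{proof}
Let $\mC\subseteq V_T$ be MSRD of cardinality $q^K$. By~\eqref{eq:cork} with $\Delta=0$, the tail map $\mC\to\Fq^K$ is a bijection. The first part of Lemma~\ref{lem:count} gives
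$$\sum_{X\ne Y}\sum_{i=1}^T\nu(X_i-Y_i)\ge Tq^K(q^k-1).$$
Put $w=\wt(x-y)$, so that all coranks are at most $w-1$. The inner sum vanishes for $w=1$. By the second part of the lemma, it is at most $q^{w-1-n}$ for $2\le w\le n$ (take $b=w-1$), and at most $K/n$ for $w>n$ (take $b=n$). Each $w$ occurs for exactly $q^KS_K(w)$ ordered pairs.
\end{proof}

\begin{theorem}\label{thm:order}
In the setting of Notation~\ref{not:asy}, suppose that there is a systematic code in $\Fq^K$ of cardinality $q^k$ whose distances all lie in $[n+1,n+c]$. Then
$$\tau_q(n,m,K)=\Theta\big(q^{H_q(\delta_k)m}/\sqrt m\big).$$
If that code is linear, then linear MSRD codes attain this order.
\end{theorem}

\begin{proof}
By Stirling's formula, the claimed order is that of $S_K(n)$. All vectors $g(a)-g(b)$ with $a\ne b$ have weight $n+O(1)$. Since $m=K-O(1)$ and $n/K\to\delta_k\in(0,1)$, we have $\lambda=\Theta(S_K(n))$ in Proposition~\ref{prop:lower}. This gives the lower bound and the last assertion.

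The ratio $S_K(w+1)/S_K(w)=(q-1)(K-w)/(w+1)$ decreases with $w$. For $w=n+O(1)$ it tends to $1-q^{1-k}\in[3/4,1)$. Hence, for large $K$, the numbers $S_K(w)$ decay geometrically for $w\ge n$, and $q^{w-n}S_K(w)\le(3/4)^{n-w}S_K(n)$ for $w\le n$. Both sums in Proposition~\ref{prop:upper} are therefore $O(S_K(n))$.
\end{proof}

The next lemma supplies such codes for all large $K$. Its proof adapts a classical idea of Graver and Jurkat~\cite{GJ} and Wilson~\cite{W}: allow negative multiplicities, and then remove them by adding copies of the complete design.

\begin{lemma}\label{lem:equi}
Fix $q$ and $k\ge3$. For every sufficiently large $K$, there is a systematic code in $\Fq^K$ of cardinality $q^k$ whose distances all differ from $\delta_kK$ by less than $4$.
\end{lemma}

\begin{proof}
Put $Q=q^k$. Let $\mathcal F$ be the set of functions $\Fq^k\to\Fq$ that take every value $Q/q$ times. For $z\in\mathbb Z^{\mathcal F}$ and distinct $a,b\in\Fq^k$, let $D_z(a,b)=\sum_{f:f(a)\ne f(b)}z_f$.

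Fix $K_0\in\{0,\dots,|\mathcal F|-1\}$. Among all $z$ with $\sum_fz_f=K_0$, choose one that minimizes $\sum_{\{a,b\}}D_z(a,b)^2$, and put $E=D_z-\delta_kK_0$. For every $a$ we have $\sum_{b\ne a}D_z(a,b)=K_0(Q-Q/q)$, and so
\begin{equation}\label{eq:rows}
\textstyle\sum_{b\ne a}E(a,b)=0.
\end{equation}

Let $a,a',b,b'$ be distinct. Take $f\in\mathcal F$ with $f(a)=f(b)=0$ and $f(a')=f(b')=1$. Let $\alpha$ and $\beta$ be the transpositions $(a\,a')$ and $(b\,b')$. Increase $z$ by one at $f\circ\alpha$ and at $f\circ\beta$, and decrease it by one at $f$ and at $f\circ\alpha\circ\beta$. This preserves $\sum_fz_f$. On pairs disjoint from $\{a,a'\}$ or from $\{b,b'\}$ the changes cancel. On $\{a,b\}$ and $\{a',b'\}$ the value of $D_z$ rises by $2$, and on $\{a,b'\}$ and $\{a',b\}$ it drops by $2$. Neither this move nor its opposite lowers the sum of squares. Therefore
$$|E(a,b)+E(a',b')-E(a,b')-E(a',b)|\le4.$$
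Sum the expression inside the absolute value over the $(Q-2)(Q-3)$ choices of $(a',b')$. By~\eqref{eq:rows}, the result is
$$\big((Q-2)(Q-3)+2+2(Q-3)\big)E(a,b)=(Q-1)(Q-2)E(a,b).$$
Hence $|E(a,b)|\le4(Q-3)/(Q-1)<4$.

Now let $K=K_0+s|\mathcal F|$. For large $s$, all the numbers $z_f+s$ are positive. Encode $a\in\Fq^k$ by listing each value $f(a)$ exactly $z_f+s$ times. By symmetry, every pair is separated by $\delta_k|\mathcal F|$ functions of $\mathcal F$, so the distances are $\delta_kK+E(a,b)$. The $k$ coordinate functions belong to $\mathcal F$, and listing them first makes the code systematic.
\end{proof}

\begin{corollary}\label{cor:order}
Fix $q$ and $k\ge3$, and let $K=m+k$ and $n=\lfloor\delta_kK\rfloor-4$. Then $\tau_q(n,m,K)=\Theta(q^{H_q(\delta_k)m}/\sqrt m)$ as $m\to\infty$.
\end{corollary}

\begin{proof}
The distances in Lemma~\ref{lem:equi} lie in $[n+1,n+8]$, so Theorem~\ref{thm:order} applies with $c=8$.
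\end{proof}

\section{A New Bound for Additive Codes}\label{sec:4}

In the codes of Proposition~\ref{prop:lower}, the codewords that agree in a given large block come in groups of $q^k$. We now show that every sufficiently long code contains such a group.

\begin{definition}
A real number $\rho$ is \textbf{admissible} for $(q,k)$ if $0<\rho<\delta_k/2$ and $R_q(\delta_k-2\xi)<\xi$ for all $0<\xi\le\rho$.
\end{definition}

\begin{theorem}\label{thm:structure}
In the setting of Notation~\ref{not:asy}, fix an admissible $\rho$ and let $K$ be sufficiently large. Let $\mC\subseteq V_T$ satisfy
$$|\mC|=q^K,\qquad\srk(\mC)\ge Tn+1-\Delta,\qquad T>16\,q^{(1-\rho)K}.$$
Then there is an index $i$ such that some $q^k$ codewords have the same $i$-th large block.
\end{theorem}

\begin{proof}
Suppose not. Fix $i$ and $Y\in\mC$, and let
$$B(r)=\{X\in\mC:\rk(X_i-Y_i)\le r\}.$$
For distinct $X,X'\in B(r)$ we have $\cork(X_i-X'_i)\ge n-2r$. By~\eqref{eq:cork}, their tails are at distance at least $n+1-\Delta-2r$. This number is positive for $r\le\rho K$ and large $K$, because $2\rho<\delta_k$. Hence
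\begin{equation}\label{eq:ball}
|B(r)|\le A_q(K,n+1-\Delta-2r)\quad\text{for all integers }0\le r\le\rho K.
\end{equation}
We estimate $\sum_X\nu(X_i-Y_i)$ in three ranges of the rank. None of the estimates depends on $\mC$, $T$, $i$, or $Y$.

\emph{Small ranks.} Since $\delta_k/(\delta_k-\theta)=q^k$, we can fix $0<\rho_0<\rho$ with
$$\delta_k-2\rho_0>\theta\quad\text{and}\quad\frac{\delta_k-2\rho_0}{\delta_k-2\rho_0-\theta}<q^k+1.$$
By~\eqref{eq:ball} and the Plotkin bound, $|B(\rho_0K)|\le q^k$ for large $K$. By assumption $|B(0)|\le q^k-1$, and~\eqref{eq:nu} gives $\nu(X_i-Y_i)\le1/2$ outside $B(0)$. Thus
$$\sum_{X\in B(\rho_0K)}\nu(X_i-Y_i)\le|B(0)|+\frac{q^k-|B(0)|}2\le q^k-\frac12.$$

\emph{Intermediate ranks.} The continuous function $\xi-R_q(\delta_k-2\xi)$ has a positive minimum $\eta$ on $[\rho_0,\rho]$. By~\eqref{eq:ball} and the MRRW bound, $|B(r)|\le q^{r-\eta K+o(K)}$ uniformly for $\rho_0K<r\le\rho K$. So, by~\eqref{eq:nu} and for large $K$,
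$$\sum_{X\in B(\rho K)\setminus B(\rho_0K)}\nu(X_i-Y_i)\le\sum_{\rho_0K<r\le\rho K}q^{-r}|B(r)|\le Kq^{-\eta K+o(K)}\le\frac14.$$

\emph{Large ranks.} We add the last two estimates, sum over $Y$, and compare with the first part of Lemma~\ref{lem:count}. For every $i$ we obtain
\begin{equation}\label{eq:large}
\sum_{X,Y\,:\,\rk(X_i-Y_i)>\rho K}\nu(X_i-Y_i)\ge\frac{q^K}4.
\end{equation}
Now sum~\eqref{eq:large} over $i$, and apply the second part of Lemma~\ref{lem:count} with $b=n-\rho K$ to each pair $X\ne Y$. This gives
$$\frac{Tq^K}4\le q^{2K}\,\frac{K+\Delta}{n-\rho K}\,q^{-\rho K}.$$
The fraction on the right tends to $1/(\delta_k-\rho)<2/\delta_k<4$. Hence $T\le16\,q^{(1-\rho)K}$ for large $K$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:additive}
Under the assumptions of Theorem~\ref{thm:structure}, there is a code in $\Fq^K$ of cardinality $q^k$ and Hamming distance at least $n+1-\Delta$. If $\mC$ is additive, there is an additive one.
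\end{corollary}

\begin{proof}
By~\eqref{eq:cork}, the tails of the $q^k$ codewords form such a code. If $\mC$ is additive, the fibres of $X\mapsto X_i$ are cosets of its kernel. The kernel is thus a $p$-group of order at least $q^k$. We take the tails of a subgroup of order $q^k$.
\end{proof}

It remains to find admissible values of $\rho$.

\begin{lemma}\label{lem:rho}
The number $1/(55q)$ is admissible for every $(q,k)$, and $1/18$ is admissible for $(q,k)=(2,4)$.
\end{lemma}

\begin{proof}
Both numbers are smaller than $\delta_k/2$. We use the inequality $H_q(\gamma)\le\gamma\log_q(2.72(q-1)/\gamma)$, whose right-hand side increases on $(0,1]$. We also use that $\psi(z)=z\log_2(2.72/z^2)$ increases on $(0,1/2]$.

Let $0<\xi\le1/(55q)$, and put $z=q\xi$ and $y=\theta-2\xi$. The numbers $(q-1)(1-y)$ and $y$ have difference $2z$ and sum at least $1$. Hence $\gamma_q(y)\le4z^2/q$, and
$$R_q(\delta_k-2\xi)\le R_q(y)\le4z\xi\Big(2+\log_q\frac{2.72}{4z^2}\Big)\le4\xi\,\psi(z)\le4\xi\,\psi(1/55)<0.95\,\xi.$$

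Now let $q=2$, $k=4$, and $0<\xi\le1/18$. Then $\delta_4-2\xi=1/2-z$ with $z=2\xi-1/30$, and there is nothing to prove if $z\le0$. Otherwise $0<z\le1.4\,\xi\le7/90$, and $\gamma_2(1/2-z)=1/2-\sqrt{1/4-z^2}\le1.01z^2$. Therefore
$$R_2(1/2-z)\le1.01\,z\,\psi(7/90)<0.7\,z\le0.98\,\xi.\qedhere$$
\end{proof}

\section{Explicit Parameters and Comparisons}\label{sec:5}

We now look for parameters at which the required Hamming-metric code exists, but cannot be additive.

\subsection{The Case $q=2$ and $k=4$}

Take $16$ rows of a normalized Hadamard matrix of order $20$ and delete the constant column. This gives a binary code of length $19$ in which all distances equal $10$. It is a known example of a nonlinear code that violates the Griesmer bound; see~\cite{BGMS}.

\begin{theorem}\label{thm:binary}
Let $m=15s$, $K=15s+4$, and $h=H_2(8/15)=0.9967\ldots$. As $s\to\infty$, the estimates in Table~\ref{tab} hold. In particular, for all large $s$,
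$$\tau_2(8s+1,m,K)\ge\tadd_2(8s+1,m,K)^{1.05}.$$
\end{theorem}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
$n$ & all codes: $\tau_2(n,m,K)$ & linear codes: $\tadd_2(n,m,K)$\\
\hline
$8s$ & $\Theta(2^{hm}/\sqrt m)$ & $\Theta(2^{hm}/\sqrt m)$\\
$8s+1$ & $\Theta(2^{hm}/\sqrt m)$ & $O(2^{17m/18})$\\
$8s+2$ & $O(2^{17m/18})$ & $O(2^{17m/18})$\\
\hline
\end{tabular}
\caption{The largest number of $n\times m$ blocks of a binary MSRD code of cardinality $2^K$, for $m=15s$ and $K=15s+4$. Linear codes become short one row earlier.}\label{tab}
\end{table}

\begin{proof}
Here $k=4$ and $\delta_4K=8s+32/15$, so Notation~\ref{not:asy} applies to all three values of $n$. The simplex code of dimension $4$ has length $15$ and constant distance $8$.

Juxtapose $\F_2^4$ with $s$ copies of the simplex code. The result is linear and systematic, with distances in $[8s+1,8s+4]$. Theorem~\ref{thm:order} gives the first row.

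For $s\ge2$, juxtapose $s-1$ copies of the simplex code with the above code of length $19$. The result is systematic, of length $K$ and constant distance $8s+2$. Theorem~\ref{thm:order} gives the left entry of the second row. A linear code of dimension $4$ and distance $8s+2$ has length at least
$$(8s+2)+(4s+1)+(2s+1)+(s+1)=K+1$$
by the Griesmer bound. The right entry follows from Corollary~\ref{cor:additive} with $\Delta=0$ and $\rho=1/18$.

Finally, the Plotkin bound gives $A_2(K,8s+3)\le(16s+6)/(s+2)<16$. So Corollary~\ref{cor:additive} also gives the third row. The last assertion holds because $1.05\cdot17/18<h$.
\end{proof}

\subsection{The Case of Arbitrary $q$ and Large $m$}

For a single $k$, the strength of the Griesmer bound depends on the residue of $K$ modulo the length of the simplex code. We show that two values of $k$ are enough to cover all large $m$.

\begin{lemma}\label{lem:griesmer}
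Fix $q$ and $\Delta\ge0$. For every sufficiently large integer $\kappa$ there is an integer $j\ge2$ with the following property. For every sufficiently large $m$ there is $k\in\{\kappa,j\kappa\}$ such that, with $K=m+k$, no additive code in $\Fq^K$ has cardinality $q^k$ and Hamming distance at least $\lfloor\delta_kK\rfloor-3-\Delta$.
\end{lemma}

\begin{proof}
Put $\beta=q(\Delta+4)$. Suppose that such a code exists for some $k$ and $K$, and that $D=\lfloor\delta_kK\rfloor-3-\Delta\ge1$. Encode each symbol by the $p$-ary simplex code of dimension $e$, which has length $(q-1)/(p-1)$ and constant distance $q/p$. We obtain an $\F_p$-linear code of dimension $ek$, and the Griesmer bound gives
$$(q-1)K\ge(p-1)\sum_{i=1}^{ek}\lceil qD/p^i\rceil.$$
Write $qD=aq^k-y$ with $0\le y<q^k$, and let $s_p(y)$ be the sum of the digits of $y$ in base~$p$. Since $(p-1)\sum_{i\ge1}\lfloor y/p^i\rfloor=y-s_p(y)$, the right-hand side equals $a(q^k-1)-y+s_p(y)$. Hence the integer
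$$z=(q-1)K-a(q^k-1)+y$$
satisfies $z\ge s_p(y)$. On the other hand, $(q-1)K=(1-q^{-k})\,q\delta_kK$, and therefore
$$z=yq^{-k}+(1-q^{-k})\,q\,(\delta_kK-D)<1+\beta.$$
So $s_p(y)\le z\le\beta$. Since $(q-1)K\equiv z-y\pmod{q^k-1}$, we conclude that $(q-1)K$ is congruent modulo $q^k-1$ to a sum of at most $2\beta$ terms of the form $\pm p^i$ with $i\ge0$.

Call a residue modulo $q^\kappa-1$ \emph{sparse} if it is a sum of at most $4\beta$ such terms. As $p^{e\kappa}\equiv1$, there are at most $(2e\kappa+1)^{4\beta}$ sparse residues. The positive multiples of $(q-1)\kappa$ cover at least $(q^\kappa-1)/((q-1)\kappa)$ residues. For large $\kappa$ we can thus choose $j\ge2$ such that $(q-1)(j-1)\kappa$ is not sparse.

Suppose that for some large $m$ the code exists both for $k=\kappa$ and for $k=j\kappa$. Since $q^\kappa-1$ divides $q^{j\kappa}-1$, the difference $(q-1)(m+j\kappa)-(q-1)(m+\kappa)$ is then sparse. This contradicts the choice of $j$.
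\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Fix a prime power $q$, a real number $\varepsilon>0$, and an integer $\Delta\ge0$. For every sufficiently large $m$ there exist $n\le m$ and $K=m+O(1)$, with $K>m$, such that the following hold.
\begin{enumerate}
\item For every $T\le q^{(1-\varepsilon)m}$, the space $V_T$ contains an MSRD code of cardinality $q^K$, and hence of minimum distance $Tn+1$.
\item If $V_T$ contains an additive code of cardinality $q^K$ and minimum distance at least $Tn+1-\Delta$, then $T\le q^{(1-1/(60q))m}$.
\end{enumerate}
Moreover, $\tau_q(n,m,K)=\Theta(q^{H_q(\delta_k)m}/\sqrt m)$, where $k=K-m$.
\end{theorem}

\begin{proof}
We have $\delta_k\to\theta$ as $k\to\infty$, and $H_q(\theta)=1$. So we can take $\kappa\ge3$ in Lemma~\ref{lem:griesmer} with $H_q(\delta_k)>1-\varepsilon$ for all $k\ge\kappa$. Given a large $m$, let $k\in\{\kappa,j\kappa\}$ be as in that lemma. Put $K=m+k$ and $n=\lfloor\delta_kK\rfloor-4$. Only two values of $k$ occur, so our results for fixed $k$ apply.

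The first and the last assertion follow from Corollary~\ref{cor:order}. By the choice of $k$, no additive code in $\Fq^K$ has cardinality $q^k$ and distance at least $n+1-\Delta$. For a code as in the second assertion, Corollary~\ref{cor:additive} and Lemma~\ref{lem:rho} therefore give
$$T\le16\,q^{(1-1/(55q))(m+k)}.$$
This is at most $q^{(1-1/(60q))m}$ for large $m$.
\end{proof}

\begin{remark}\label{rem:poly}
In these families the gap is no more than polynomial, because
$$\tadd_q(n,m,K)\ge\lfloor q^{m-n}/(3qK)\rfloor.$$
To see this, choose independent uniformly random linear maps $f_1,\dots,f_T:\Fq^K\to\Fq^{n\times m}$. For $x\ne0$ and an integer $b\ge0$, a union bound over left kernels shows that $\cork f_i(x)\ge b$ has probability at most $q^{b(n-m)}$. Hence $\sum_i\cork f_i(x)\ge w$ has probability at most $(Tq^{n-m})^w$. There are at most $(qK)^w$ vectors of weight $w$. If $T\le q^{m-n}/(3qK)$, the code $\{(f_1(x),\dots,f_T(x);x):x\in\Fq^K\}$ thus violates~\eqref{eq:cork} for $\Delta=0$ with probability at most $\sum_{w\ge1}3^{-w}<1$.
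\end{remark}

\subsection{A Small Example}

The previous results are asymptotic. We add a concrete space, with three block sizes, in which only nonlinear MSRD codes of a given distance exist. We use the solution of the social golfer problem: a set of $32$ points has ten partitions into quadruples such that no two points share a quadruple twice~\cite{Shen,Col}. The non-existence part is a standard argument on vector space partitions; see~\cite{MPR} for related length bounds in the Hamming metric.

\begin{proposition}
The space $(\F_2^{1\times8})^{10}\oplus(\F_2^{2\times5})^{10}\oplus(\F_2^{1\times5})^2$ contains an MSRD code of minimum distance $31$, but no linear one.
\end{proposition}

\begin{proof}
The blocks have $32$ rows in total, and the Singleton bound equals $2^{10}$. We therefore need $2^{10}$ codewords such that the coranks of the blocks of any nonzero difference add up to at most $1$.

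We index the codewords by $P\in\F_{32}^2$ and identify $\F_{32}$ with $\F_2^5$. Up to scalars, there are $33$ nonzero linear forms on $\F_{32}^2$. Call one of them $\ell_0$, and place the ten partitions on each line $\ell_0=\text{const}$. This gives ten partitions of the plane into $2^8$ quadruples. In each of them we label the quadruples by $\F_2^8$, and the labels of $P$ form the first ten blocks.

Split $30$ of the other forms into triples, and rescale each triple to the shape $\ell,\ell',\ell+\ell'$. A triple gives the $2\times5$ block with rows $\ell(P)$ and $\ell'(P)$. The two remaining forms give the last two blocks.

For $P\ne P'$, exactly one of the $33$ forms vanishes at $P-P'$. If it is $\ell_0$, then at most one of the first ten blocks of the difference is zero, and all other blocks have full rank. If not, then the first ten blocks are nonzero, and the coranks of the others add up to $1$. So the code is MSRD.

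Suppose that $\mC$ is a linear code with these parameters. For each block $i$ and each nonzero $u\in\F_2^{n_i}$, consider $\{X\in\mC:uX_i=0\}$. This gives $32$ subspaces of dimension at least $5$ and ten of dimension at least $2$, any two of which meet trivially. Shrink them to dimensions exactly $5$ and $2$. They then cover $32\cdot31+10\cdot3=1022$ of the $1023$ nonzero codewords. The elements of a binary space of dimension at least $2$ sum to zero. Hence the one uncovered nonzero codeword is zero, which is absurd.
\end{proof}

\section{Consequences for Eigenvalue Bounds}\label{sec:6}

The \textbf{sum-rank-metric graph} $\Gamma(V_T)$ has vertex set $V_T$, with two tuples adjacent when their difference has sum-rank one. Its \textbf{$(d-1)$-independence number} $\alpha_{d-1}$ is the largest size of a set of vertices at pairwise distance at least $d$. Such sets are exactly the codes of minimum distance at least $d$; see~\cite[Section~4]{AKR}. Theorem~\ref{thm:main} and the Singleton bound give the following.

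\begin{corollary}
Let $0<\varepsilon<1/(60q)$, let $m$ be sufficiently large, and let $n$ and $K$ be as in Theorem~\ref{thm:main}. For every $T$ with
$$q^{(1-1/(60q))m}<T\le q^{(1-\varepsilon)m}$$
we have $\alpha_{Tn}(\Gamma(V_T))=q^K$, and no subgroup of $V_T$ attains this value.
\end{corollary}

The Ratio-Type bound used in~\cite{AKR}, the linear programming bound of~\cite{AGKP}, and the semidefinite bound of~\cite{AKPZ} are all upper bounds on $\alpha_{d-1}$. So none of them drops below the Singleton bound anywhere in this range of $T$, although the range contains no linear MSRD code of cardinality $q^K$. Any method that finds the correct exponent for linear codes in these families must use their algebraic structure.

We do not know that exponent. For $n=8s+1$ in Theorem~\ref{thm:binary}, Remark~\ref{rem:poly} places $\tadd_2$ between $2^{(7/15-o(1))m}$ and $O(2^{17m/18})$. We also do not know whether nonlinear MSRD codes can be longer than linear ones when all blocks have the same number of columns, or when the minimum distance is $3$ or $4$ outside the setting of Remark~\ref{rem:AKR}.

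\end{document}
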